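# Choice Odds, Revenue Ordering, and Assortment Optimization for the Multinomial Logit Model with Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A customer draws multinomial logit (MNL) utilities once, and the seller observes some of her choices. Conditioning on this history destroys the independence of irrelevant alternatives (IIA). It also makes choice probabilities #P-hard to compute and assortment optimization NP-hard (Akcay, Berbeglia, and Lin, 2026). We show that one direction of IIA survives every history: enlarging the offer set never lowers the odds of a product against the no-purchase option. Our main result follows from this property. If the customer has bought $k$ distinct products, some revenue-ordered assortment earns at least $(k+1)/(2k+1)$ of the optimal conditional revenue, and this fraction is tight for every $k$. The same assortment earns half the revenue of a seller who knows her utilities. We also settle the approximability of the problem for unrestricted histories: it is strongly NP-hard, and it has a polynomial-time randomized approximation scheme.

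## 1 Introduction

The MNL model owes much of its use in revenue management to two facts. The odds of one alternative against another do not depend on what else is offered, which is the IIA property. As a consequence, it is optimal to offer all products above a revenue threshold [TvR04].

Panel data put both facts in doubt. In the framework of Akcay, Berbeglia, and Lin [ABL26], a customer keeps her utilities across visits, so her transactions reveal a partial order. Her next choice follows the MNL model conditioned on that order. A single transaction breaks IIA and makes the conditional assortment optimization (CAO) problem NP-hard. This leads to our first question.

> *What remains of IIA after conditioning on an arbitrary transaction history?*

A long history can encode a complicated partial order. One might therefore expect the conditional model to behave like a general random utility model, for which assortment optimization is NP-hard to approximate within $n^{1-\varepsilon}$ [AFLS18]. Our second question is whether it does.

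> *How much can a seller lose by keeping to revenue-ordered assortments as the history grows? Can an efficient algorithm recover the loss?*

### 1.1 Our Results

Let $\pi_{\mathcal D}(i,S)$ be the probability that $i$ is chosen from $S$ given the history $\mathcal D$. Let $k$ be the number of distinct products bought in $\mathcal D$. No result restricts the history, the attraction values, or the revenues.

- **One-sided IIA.** The odds $\pi_{\mathcal D}(i,S)/\pi_{\mathcal D}(0,S)$ are nondecreasing in $S$ (Theorem 3.1). If $w_i$ denotes the odds of a never-purchased product $i$ offered alone, then for all $S\ni i$,
$$w_i\,\pi_{\mathcal D}(0,S)\le \pi_{\mathcal D}(i,S)\le w_i\,\frac{k+\pi_{\mathcal D}(0,S)}{k+1}$$
(Theorem 3.3). At $k=0$ the two bounds coincide and give the MNL formula.

- **The exact cost of revenue ordering.** The worst-case ratio of the best revenue-ordered assortment to the conditional optimum is exactly $(k+1)/(2k+1)$ (Theorems 4.1 and 4.2). This sequence, $1,\frac23,\frac35,\frac47,\dots$, starts at the classical optimality theorem and stays above $\frac12$. Against a clairvoyant seller the ratio is exactly $\frac12$. Under downward-closed constraints, an ordinary MNL problem supplies an assortment with the same guarantees.

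- **Approximability.** CAO under MNL is strongly NP-hard, so it has no fully polynomial-time approximation scheme (FPTAS) unless P = NP (Theorem A.1). For each fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds a $(1-\varepsilon)$-optimal assortment (Theorem A.2).

### 1.2 Related Literature

#### 1.2.1 Assortment Planning with Panel Data

Partial-order models of individual customers were developed in [JV18, JMV22]. The closest work is [ABL26], which defines CAO and proves it NP-hard with one transaction by a reduction from Partition. It also remarks that an FPTAS is possible for a constant number of transactions. That reduction builds on Chen et al. [CGWW23], who study repeated interactions with an MNL customer. They give an FPTAS for a two-period problem and show that fixed assortments earn half the revenue of an optimal adaptive policy. The latter guarantee averages over histories, whereas ours holds for each history separately. To our knowledge, no constant-factor approximation was known for CAO with unrestricted histories.

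#### 1.2.2 Revenue-Ordered Assortments and Prophet Inequalities

For regular choice models, which include ours, Berbeglia and Joret [BJ20] guarantee the fractions $1/n$ and $1/(1+\ln(r_{\max}/r_{\min}))$. Gallego and Berbeglia [GB21] prove that a clairvoyant seller gains at most a factor of two under unconditional MNL. They show that the factor can reach $n$ under Markov chain models.

We use their method of turning bounds on odds into revenue bounds through an auxiliary MNL model. The threshold argument goes back to [SC84], and [EH26] uses it for MNL with random availability. Our contribution to this argument is the pair of probability bounds above.

#### 1.2.3 Correlation Inequalities and Sparsification

We apply the FKG inequality in coordinates measured from one element, an idea from Shepp's proof of the XYZ inequality [She82]. Here the reference element is the better of two alternatives. The approximation scheme uses Maurey's sampling argument [Pis81] and enumerates sparse approximants, as in [Bar15].

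### 1.3 Organization

Section 2 describes the conditional model. Section 3 proves the bounds on choice probabilities, and Section 4 derives the revenue guarantees. Section 5 concludes. Appendix A contains the hardness proof and the approximation scheme.

## 2 Preliminaries

Section 2.1 fixes the model. Section 2.2 describes the conditional distribution, and Section 2.3 explains how to compute with it.

### 2.1 MNL with Panel Data

The products are $[n]$, the no-purchase option is $0$, and $S_+:=S\cup\{0\}$. Alternative $j$ has attraction value $v_j>0$ and revenue $r_j\ge0$, with $r_0=0$. We use the exponential-race form of MNL. The customer draws independent times $T_j\sim\mathrm{Exp}(v_j)$ once. Whenever $S$ is offered, she picks the earliest alternative in $S_+$.

A history $\mathcal D=\{(j_\ell,S_\ell)\}_\ell$ records that $j_\ell$ was picked from $(S_\ell)_+$. We assume that its probability $\pi_{\mathcal D}$ is positive. From now on, $\Pr$ and $\mathbb E$ are conditional on $\mathcal D$. The problem is
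$$\mathrm{OPT}:=\max_{S\subseteq[n]}R(S),\qquad R(S):=\sum_{i\in S}r_i\,\pi_{\mathcal D}(i,S).\tag{CAO}$$
An assortment is *revenue-ordered* if it equals $\{i:r_i\ge\theta\}$ for some $\theta$. A *clairvoyant* seller who stocks $S$ sees $T$ before making an offer, and earns
$$R^{\mathrm{cl}}(S):=\mathbb E\max\{r_i:i\in S_+,\ T_i\le T_0\}.$$

Let $J:=\{j_\ell\}_\ell\setminus\{0\}$ be the set of purchased products, and let $k:=|J|$. Every $j\in J$ satisfies $T_j<T_0$.

Suppose that product $z$ was offered in a transaction that ended without a purchase. Then $T_z>T_0$, so $z$ never sells, and this inequality implies all other constraints on $T_z$. Integrating out $T_z$ multiplies the density by $e^{-v_zT_0}$. We can therefore delete $z$ and add $v_z$ to $v_0$. After doing so for all such products and rescaling, **we assume that every transaction is a purchase and that $v_0=1$.**

### 2.2 The Conditional Distribution

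Let $F:=[n]\setminus J$. For $i\in F_+$, define
$$N_i:=\{j_\ell:i\in(S_\ell)_+\},\qquad \tau_i:=\max_{j\in N_i}T_j,$$
where an empty maximum is $0$. Thus $N_i$ consists of the products to which $i$ has lost. Since $N_0=J$, we have $\tau_i\le\tau_0$. The history says exactly that $T_i>\tau_i$ for all $i\in F_+$ and that $T_J$ lies in the cone $K\subseteq\mathbb R^J_{>0}$ defined by the comparisons within $J$.

**Lemma 2.1.** *The variables $Z_i:=T_i-\tau_i$, $i\in F_+$, are independent of each other and of $T_J$, and $Z_i\sim\mathrm{Exp}(v_i)$. The density of $T_J$ is proportional to $e^{-H}$ on $K$, where*
$$H(t):=\sum_{j\in J}v_jt_j+\sum_{i\in F_+}v_i\tau_i(t).$$
*Moreover, $T_0$ is bounded above by a $\mathrm{Gamma}(k+1,1)$ variable.*

*Proof.* Substitute $t_i=\tau_i+z_i$ in the joint density. The Jacobian is one, and the density factors as stated. Since $K$ is a $k$-dimensional cone and $H$ is homogeneous of degree one, scaling gives $\mathbb E e^{-sH(T_J)}=(1+s)^{-k}$ for $s\ge 0$. Hence $H(T_J)+Z_0\sim\mathrm{Gamma}(k+1,1)$. Finally, $T_0=\tau_0+Z_0\le H(T_J)+Z_0$. ∎

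For $i\in F$, put
$$L_i:=v_i(T_0-\tau_i),\qquad a_i:=\mathbb E L_i,\qquad w_i:=\frac{\pi_{\mathcal D}(i,\{i\})}{\pi_{\mathcal D}(0,\{i\})}.$$
By Lemma 2.1, $\pi_{\mathcal D}(0,\{i\})=\mathbb E e^{-L_i}>0$, and
$$v_i\le a_i\le(k+1)v_i.\tag{1}$$

### 2.3 Estimation and Sampling

Consider a bounded, full-dimensional polytope given by rational inequalities. One can estimate its volume within a factor $1\pm\varepsilon$ with high probability, and sample from it within total variation distance $\varepsilon$ of uniform. Both tasks take time polynomial in $1/\varepsilon$ and the encoding length [DFK91, KLS97].

Let $P$ be the set of $t\in\mathbb R^{n+1}_{\ge0}$ that weakly satisfy the comparisons in $\mathcal D$ and have $v\cdot t\le1$. Integrating over the level sets of $v\cdot t$ gives
$$\pi_{\mathcal D}=(n+1)!\,\mathrm{vol}(P)\prod_{j=0}^n v_j.$$
Each nonzero $\pi_{\mathcal D}(i,S)$ is a ratio of two such probabilities. Hence $R(S)$ and $w_i$ have fully polynomial randomized approximation schemes. The bound on $v_{\max}/v_{\min}$ assumed for this purpose in [ABL26] is not needed.

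If $U$ is uniform on $P$ and $G\sim\mathrm{Gamma}(n+2,1)$ is independent, then $GU$ has density proportional to $\int_{v\cdot t}^\infty e^{-g}\,dg=e^{-v\cdot t}$ on the cone generated by $P$. So we can also sample $T$. As usual, we suppress the exponentially small errors caused by finite precision.

## 3 What Remains of IIA

Section 3.1 shows that odds are monotone in the offer set. Section 3.2 adds an upper bound on choice probabilities that depends on $k$.

### 3.1 Monotone Odds

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. A function $f\ge0$ on $\mathbb R^d$ is *log-supermodular* if $f(x\vee x')f(x\wedge x')\ge f(x)f(x')$ for all $x,x'$. The FKG inequality [FKG71, KR80] states that, under a log-supermodular probability density, any two bounded nondecreasing functions have nonnegative covariance.

**Theorem 3.1.** *Let $i,i'\in F_+$ be distinct, with $N_i\subseteq N_{i'}$. If $S\subseteq S'$ and $i,i'\in S_+$, then*
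$$\pi_{\mathcal D}(i,S')\,\pi_{\mathcal D}(i',S)\ \ge\ \pi_{\mathcal D}(i,S)\,\pi_{\mathcal D}(i',S').$$
*In particular, this holds for every $i\in F$ with $i'=0$.*

*Proof.* We merge $i$ and $i'$, measure all times from the merged alternative, and apply FKG.

**Merging.** Let $M:=\min\{T_i,T_{i'}\}$ and $O:=[n]_+\setminus\{i,i'\}$. The only constraints involving $i$ or $i'$ are $T_i>\tau_i$ and $T_{i'}>\tau_{i'}$, and we have $\tau_i\le\tau_{i'}$. Fix $T_O$. In the joint density at $M=m$, the cases $T_i<T_{i'}$ and $T_{i'}<T_i$ contribute the factors
$$\mathbf 1[m>\tau_i]\,v_i\,e^{-v_im-v_{i'}\max\{m,\tau_{i'}\}}\quad\text{and}\quad \mathbf 1[m>\tau_{i'}]\,v_{i'}\,e^{-(v_i+v_{i'})m},\tag{2}$$
respectively. Their sum is $\mathbf 1[m>\tau_i]\,e^{-(v_i+v_{i'})m}\,g(\tau_{i'}-m)$, where
$$g(y):=\begin{cases}v_i+v_{i'}&y<0,\\ v_ie^{-v_{i'}y}&y\ge0.\end{cases}$$
The function $g$ is positive and nonincreasing.

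**Changing coordinates.** Set $x_*:=-m$ and $x_j:=t_j-m$ for $j\in O$. This linear map is invertible, and
$$\tau_{i'}-m=y(x):=\max\{x_j:j\in N_{i'}\cup\{*\}\}.$$
The density of $x$ is proportional to $\mathbf 1_\Omega(x)\,e^{c\cdot x}\,g(y(x))$ for some vector $c$. Here $\Omega$ is defined by

- $x_*<0$, and $x_*<x_j$ for $j\in O$;
- $x_j<0$ for $j\in N_i$;
- $x_j<x_{j'}$ for each comparison $T_j<T_{j'}$ in $\mathcal D$ with $j,j'\in O$.

Each of these conditions is preserved by $\vee$ and $\wedge$, so $\mathbf 1_\Omega(x)e^{c\cdot x}$ is log-supermodular. Also,
$$y(x\vee x')=\max\{y(x),y(x')\},\qquad y(x\wedge x')\le\min\{y(x),y(x')\}.$$
Since $g$ is nonincreasing, $g\circ y$ is log-supermodular. Hence so is the density of $x$.

**Applying FKG.** The event that $i$ or $i'$ is chosen from $S$ is
$$A_S:=\{x_j>0\text{ for all }j\in S_+\setminus\{i,i'\}\}.$$
If $\Pr[A_S]=0$, both sides of the claim vanish. Otherwise the density conditioned on $A_S$ is log-supermodular, because $A_S$ is closed under $\vee$ and $\wedge$. By (2),
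$$\Pr[T_i<T_{i'}\mid x]=\frac{v_i}{v_i+v_{i'}\mathbf 1[y(x)<0]},$$
which is nondecreasing in $x$. The indicator of $A_{S'}$ is also nondecreasing, and $A_{S'}\subseteq A_S$. FKG for these two functions, conditional on $A_S$, gives
$$\pi_{\mathcal D}(i,S')\Pr[A_S]\ge\pi_{\mathcal D}(i,S)\Pr[A_{S'}].$$
Substitute $\Pr[A_S]=\pi_{\mathcal D}(i,S)+\pi_{\mathcal D}(i',S)$, do the same for $S'$, and cancel the common term. ∎

**Example 1.** Let $\mathcal D=\{(p,\{p\})\}$ and $p\notin S$. The one-transaction formulas in [ABL26] give
$$\frac{\pi_{\mathcal D}(i,S)}{\pi_{\mathcal D}(0,S)}=v_i\left(1+\frac{1+\sum_{j\in S}v_j}{1+v_p}\right).$$
So the odds can increase strictly, and without bound, after a single purchase.

### 3.2 Two-Sided Bounds on Choice Probabilities

We first compare $a_i$ with $w_i$. The moment bound in the next lemma is used in Appendix A.2.

**Lemma 3.2.** *For $i\in F$, we have $a_i\le w_i$ and $\mathbb E L_i^2\le2a_i^2$.*

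*Proof.* Let $\psi(s):=1/\mathbb E e^{-sL_i}-1$, so that $\psi(1)=w_i$. For $s\in(0,1)$, replace $i$ by two products $i_1,i_2$ with attraction values $sv_i$ and $(1-s)v_i$. Place both in every past offer set that contained $i$. This leaves $H$ unchanged, and hence also the law of $(T_J,T_0)$.

The odds of $i_1$ against $0$ are $\psi(s)$ in the assortment $\{i_1\}$ and $s\psi(1)$ in $\{i_1,i_2\}$. Theorem 3.1 gives $\psi(s)\le s\psi(1)$. Splitting $i_1$ in the same way shows that $\psi(s)/s$ is nondecreasing on $(0,1]$. All moments of $L_i$ are finite, so as $s\downarrow0$,
$$\psi(s)/s=a_i+s\left(a_i^2-\tfrac12\mathbb E L_i^2\right)+O(s^2).$$
Monotonicity forces $a_i\le\psi(1)$ and a nonnegative coefficient of $s$. ∎

**Theorem 3.3.** *Let $S\subseteq[n]$ and $q:=\pi_{\mathcal D}(0,S)$. For every $i\in S\cap F$,*
$$w_i\,q\ \le\ \pi_{\mathcal D}(i,S)\ \le\ w_i\,\frac{k+q}{k+1}.$$

*Proof.* The lower bound is Theorem 3.1 for $\{i\}\subseteq S$ and $i'=0$.

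For the upper bound, let $X:=\min_{j\in S_+}T_j$ and $c:=(\min_{j\in S_+\setminus\{i\}}T_j-\tau_i)^+$. By Lemma 2.1, $c$ is independent of $Z_i\sim\mathrm{Exp}(v_i)$. Therefore
$$\pi_{\mathcal D}(i,S)=\Pr[Z_i<c]=v_i\,\mathbb E\min\{Z_i,c\}=v_i\,\mathbb E(X-\tau_i)^+.$$
Subtracting this from $a_i=v_i\mathbb E[T_0-\tau_i]$ and using $\tau_i\le\tau_0$, we get
$$a_i-\pi_{\mathcal D}(i,S)=v_i\,\mathbb E\big[T_0-\max\{X,\tau_i\}\big]\ge v_i\,\mathbb E\big[T_0-\max\{X,\tau_0\}\big].$$

Let $c_0:=(\min_{j\in S}T_j-\tau_0)^+$, which is independent of $Z_0\sim\mathrm{Exp}(1)$. Then $T_0-\max\{X,\tau_0\}=(Z_0-c_0)^+$. By memorylessness, its mean is $\Pr[Z_0>c_0]=1-q$. Together with (1), this gives
$$\pi_{\mathcal D}(i,S)\le a_i-v_i(1-q)\le a_i\left(1-\frac{1-q}{k+1}\right)=a_i\,\frac{k+q}{k+1}.$$
Lemma 3.2 completes the proof. ∎

## 4 Revenue-Ordered Assortments with Panel Data

Section 4.1 turns Theorem 3.3 into revenue guarantees. Section 4.2 shows that they cannot be improved.

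### 4.1 The Guarantees

Let $\mathcal S$ be a nonempty family of feasible assortments that is closed under taking subsets. Define the *auxiliary revenue* of two kinds of assortments:
$$\widetilde R(S):=\frac{\sum_{i\in S}w_ir_i}{1+\sum_{i\in S}w_i}\quad(S\subseteq F),\qquad \widetilde R(\{j\}):=r_j\quad(j\in J).$$
Let $\theta$ be the maximum of $\widetilde R$ over feasible assortments of these kinds, and let $\widetilde S$ be an inclusion-minimal maximizer.

**Theorem 4.1.** *For every history,*
$$R(\widetilde S)\ge\theta,\qquad \max_{S\in\mathcal S}R(S)\le\frac{2k+1}{k+1}\,\theta,\qquad \max_{S\in\mathcal S}R^{\mathrm{cl}}(S)\le2\theta.$$
*If all assortments are feasible, then the revenue-ordered assortment $S_\theta:=\{i:r_i\ge\theta\}$ satisfies*
$$R(S_\theta)\ge\frac{k+1}{2k+1}\,\mathrm{OPT}\qquad\text{and}\qquad R(S_\theta)\ge\frac12R^{\mathrm{cl}}([n]).$$

*Proof.* For $S\subseteq F$, the inequality $\widetilde R(S)\le\theta$ is equivalent to $\sum_{i\in S}w_i(r_i-\theta)\le\theta$, and the cases of equality agree. Since $\mathcal S$ is closed under subsets, every $S\in\mathcal S$ satisfies
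$$\sum_{i\in S\cap F}w_i(r_i-\theta)^+\le\theta,\qquad r_j\le\theta\quad(j\in S\cap J).\tag{3}$$
Minimality gives $\widetilde S\subseteq S_\theta$. For any $S$, with $q=\pi_{\mathcal D}(0,S)$, we can write
$$R(S)=\theta(1-q)+\sum_{i\in S}(r_i-\theta)\,\pi_{\mathcal D}(i,S).\tag{4}$$

**Lower bound.** Let $\widetilde S\subseteq S\subseteq S_\theta$, so that all terms of the sum in (4) are nonnegative. If $S$ meets $J$, then $q=0$ and $R(S)\ge\theta$. Otherwise Theorem 3.3 gives
$$R(S)\ge\theta(1-q)+q\sum_{i\in\widetilde S}w_i(r_i-\theta)=\theta.$$
This covers both $\widetilde S$ and $S_\theta$.

**Upper bounds.** For $S\in\mathcal S$, equations (3) and (4) and Theorem 3.3 give
$$R(S)\le\theta(1-q)+\theta\,\frac{k+q}{k+1}=\theta\left(1+\frac{k(1-q)}{k+1}\right)\le\frac{2k+1}{k+1}\,\theta.$$
Finally, $\Pr[T_i<T_0]\le w_i$ for $i\in F$. By (3),
$$R^{\mathrm{cl}}(S)\le\theta+\sum_{i\in S\cap F}(r_i-\theta)^+\Pr[T_i<T_0]\le2\theta.\qquad∎$$

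The theorem is algorithmic. Section 2.3 provides estimates $\hat w_i\in[(1-\varepsilon)w_i,w_i]$. Using them in place of $w_i$ preserves the lower bound and weakens the upper bounds by a factor of at most $1/(1-\varepsilon)$. For example, cardinality-constrained MNL is solvable in polynomial time [RSS10]. Cardinality-constrained CAO therefore has a randomized $\left(\frac{k+1}{2k+1}-\varepsilon\right)$-approximation in time polynomial in the input size and $1/\varepsilon$.

### 4.2 Tightness

**Theorem 4.2.** *For every $k\ge1$, there are instances with $k$ transactions and $k+2$ products along which the best revenue-ordered revenue tends to $1$, while $\mathrm{OPT}\to\frac{2k+1}{k+1}$ and $R^{\mathrm{cl}}([n])\to2$.*

*Proof.* Let $\delta\downarrow0$ and take the following products.

| Product | Attraction value | Revenue |
|---|---|---|
| $1,\dots,k$ | $\delta$ | $1$ |
| $b$ | $1/\delta$ | $1+\delta$ |
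| $h$ | $\delta$ | $1/((k+1)\delta)$ |

The transactions are $(\ell,\{\ell,\dots,k\})$ for $\ell\in[k]$. They say that $T_1<\dots<T_k<T_0$, and they do not involve $b$ or $h$.

By (1), $R(\{h\})\le r_ha_h\le1$. Every other nonempty revenue-ordered assortment contains $b$, so it earns at most $1+\delta+r_h\Pr[T_h<T_b]\le1+2\delta$.

By Lemma 2.1, $T_k$ is a sum of independent exponentials with rates $1+\delta,\dots,1+k\delta$, and $T_0=T_k+Z_0$. Hence
$$R(\{h,k\})=1+(r_h-1)\big(1-\mathbb E e^{-\delta T_k}\big)\to1+\frac{k}{k+1},$$
$$R^{\mathrm{cl}}([n])\ge1+(r_h-1)\big(1-\mathbb E e^{-\delta T_0}\big)\to2.$$
Theorem 4.1 supplies the bounds in the opposite directions. ∎

Our analysis uses the fact that the no-purchase option was available in every transaction, which gives $N_0=J$. The next example shows that no constant guarantee holds for general partial orders.

**Example 2.** Take $k$ pairs of products $b_\ell,h_\ell$, both with attraction value $x_\ell:=\delta^{4^\ell}$. Condition only on the forced comparisons $T_{b_\ell}<T_{h_\ell}$. Set $r_{b_\ell}=x_\ell^{-3/4}$ and $r_{h_\ell}=1/(2x_\ell^2)$, so that $r_{b_1}<r_{h_1}<r_{b_2}<\cdots$ for small $\delta$. We have $\Pr[T_{b_\ell}<T_0]\le2x_\ell$ and $\Pr[T_{h_\ell}<t]=(1-e^{-x_\ell t})^2$.

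Each $b_\ell$ thus contributes $o(1)$ to any assortment, and each $h_\ell$ at most $1$. A revenue-ordered assortment contains at most one $h_\ell$ without its $b_\ell$, so it earns at most $1+o(1)$. On the other hand, $h_\ell$ beats $0$ with probability $(2-o(1))x_\ell^2$, and $h_\ell,h_{\ell'}$ both do with probability at most $24x_\ell^2x_{\ell'}^2$. So $\{h_1,\dots,h_k\}$ earns $k-o(1)$.

## 5 Conclusion

A transaction history turns IIA against the no-purchase option into an inequality. Together with a bound depending on the number of purchased products, this inequality determines the worst-case loss from revenue ordering exactly. The appendix shows that all but an arbitrarily small part of that loss can be recovered in polynomial time.

The exponent in our approximation scheme is large, and we have not optimized it. We leave open whether a running time of the form $f(\varepsilon)\,\mathrm{poly}(n)$ is possible, and whether the scheme can be derandomized.

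## A Hardness and Approximation Results

Section A.1 rules out an FPTAS, and Section A.2 gives an approximation scheme. Both use the cumulative hazards
$$\Lambda_i(t):=v_i(t-\tau_i)^+\quad(i\in F),\qquad \Lambda_x:=\sum_{i\in F}x_i\Lambda_i,\qquad \Lambda_A:=\sum_{i\in A}\Lambda_i.$$
By Lemma 2.1, given all times outside $A\subseteq F$, the probability that no product of $A$ arrives by time $t$ is $e^{-\Lambda_A(t)}$.

### A.1 Strong NP-hardness

**Theorem A.1.** *CAO under MNL is strongly NP-hard, even if every past offer set has three products. It has no FPTAS unless P = NP, and no randomized FPTAS unless NP = RP.*

*Proof.* We reduce from minimum bisection in simple cubic graphs, which is NP-hard [BCLS87]. We build an instance whose revenue encodes the cut size at second order.

**The instance.** Let the graph have $m$ vertices and $k=3m/2\ge6$ edges. Create the following products:

- for each edge, a product with attraction value $\delta^3$ and revenue $0$;
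- for each vertex, a product with attraction value $\delta$ and revenue $\rho:=\rho_0+\delta\rho_1$, where $\rho_0:=(k+2)/5$;
- a product $h$ with attraction value $\delta^3$ and revenue $\delta^{-3}$.

Each edge $e=\{i,i'\}$ gives the transaction $(e,\{e,i,i'\})$. The number $\rho_1$ is chosen below, and it is polynomially bounded and independent of $\delta$. We take $1/\delta$ to be a sufficiently large polynomial in $m$. In this proof, $O(\cdot)$ hides factors polynomial in $m$, uniformly over assortments.

For every realization of $T$, adding the most expensive product $h$ or removing a zero-revenue product cannot lower revenue. It therefore suffices to consider $A\cup\{h\}$, where $A$ is a set of vertices.

**Expanding the revenue.** Given $(T_J,T_0)$, this assortment earns
$$\int_0^{T_0}e^{-\delta^3t-\Lambda_A(t)}\,dt+\rho\big(1-e^{-\Lambda_A(T_0)}\big)+O(\delta^3T_0).$$
The error term accounts for sales that $h$ takes from $A$. Put $D_i:=T_0-\tau_i$. By Taylor's theorem, the expression equals
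$$T_0+\delta\sum_{i\in A}f_i+\delta^2\rho_1\sum_{i\in A}D_i-\frac{\delta^2}{2}\sum_{i,i'\in A}g_{ii'}+O\big(\delta^3(1+T_0)^4\big),\tag{5}$$
where
$$f_i:=\rho_0D_i-\tfrac12D_i^2,\qquad g_{ii'}:=\rho_0D_iD_{i'}-\int_0^{T_0}(t-\tau_i)^+(t-\tau_{i'})^+dt.$$

Let $\mathbb E_0$ refer to the law in which $T_0\sim\mathrm{Gamma}(k+1,1)$ and $T_e=T_0U_e$, with independent uniform variables $U_e\in[0,1]$. The true law of $(T_J,T_0)$ is this law reweighted by $\exp(-\delta\sum_l\tau_l-\delta^3\sum_eT_e)$, where $l$ ranges over all vertices. Write $\tau_i=T_0M_i$, so that $M_i$ is a maximum of three uniforms under $\mathbb E_0$.

**Linear terms.** We have $\mathbb E_0D_i=(k+1)/4$ and $\mathbb E_0D_i^2=(k+1)(k+2)/10$, so $\mathbb E_0f_i=0$. Reweighting gives
$$\mathbb E f_i=-\delta\gamma+O(\delta^2),\qquad \gamma:=\sum_l\mathbb E_0[f_i\tau_l].$$
Each summand depends only on $m$ and on whether $l$ is $i$, a neighbor of $i$, or neither. Since the graph is cubic, $\gamma$ does not depend on $i$. It is a fixed polynomial in $m$ with rational coefficients. Reweighting changes the means of $D_i$ and $g_{ii'}$ by $O(\delta)$.

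**Quadratic terms.** Let $c$ be the number of edges that touch $i$ or $i'$. It is $3$, $5$, or $6$ according as the vertices are equal, adjacent, or neither. For $0\le s\le t\le1$, the event $\{M_i\le s,\ M_{i'}\le t\}$ has probability $s^3t^{c-3}$ under $\mathbb E_0$. Hence, for $u\in[0,1]$,
$$\mathbb E_0\big[(u-M_i)^+(u-M_{i'})^+\big]=2\int_0^u\!\!\int_0^ts^3t^{c-3}\,ds\,dt=\frac{u^{c+2}}{2(c+2)}.$$
It follows that
$$\mathbb E_0g_{ii'}=G_c:=\frac{(k+1)(k+2)}{2(c+2)}\left(\frac{k+2}{5}-\frac{k+3}{c+3}\right).$$
Set
$$\alpha:=G_6=\frac{(k+1)(k+2)(28k+21)}{5040},\qquad \beta:=G_6-G_5=\frac{(k+1)(k+2)(k+12)}{5040}.$$
Then $\alpha\ge3\beta>0$. The set $A$ contains $3|A|-\mathrm{cut}(A)$ ordered adjacent pairs. Taking expectations in (5) gives
$$R(A\cup\{h\})=\mathbb E T_0-\frac{\delta^2}{2}\Big(\alpha|A|^2-\zeta|A|+\beta\,\mathrm{cut}(A)\Big)+O(\delta^3),$$
where $\zeta:=\rho_1(k+1)/2-2\gamma-G_3+\alpha+3\beta$.

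**Recovering a bisection.** Choose $\rho_1$ so that $\zeta=\alpha m$. Then, for a constant $C$ independent of $A$,
$$R(A\cup\{h\})=C-\frac{\delta^2}{2}W(A)+O(\delta^3),\qquad W(A):=\alpha\left(|A|-\frac m2\right)^2+\beta\,\mathrm{cut}(A).$$
Let $b^*$ be the minimum bisection size, so that $\min W\le\beta b^*$. Any $A$ becomes a bisection $A'$ after moving $d:=\big||A|-m/2\big|$ vertices. Since $3\beta d\le\alpha d^2$, we have $\beta\,\mathrm{cut}(A')\le W(A)$.

Choose $\delta$ so that the error term is at most $\beta\delta^2/10$ in absolute value. If $R(A\cup\{h\})\ge\mathrm{OPT}-\beta\delta^2/10$, then $W(A)\le\beta(b^*+0.6)$, so $A'$ is a minimum bisection. All numbers in the instance have polynomially bounded numerators and denominators, and $\mathrm{OPT}\le k+1+\rho$. An inverse-polynomial relative error therefore suffices to solve minimum bisection. ∎

### A.2 A Randomized Approximation Scheme

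**Theorem A.2.** *For $\varepsilon\in(0,1)$, a randomized algorithm returns an assortment $S$ with $R(S)\ge(1-\varepsilon)\mathrm{OPT}$ with probability at least $3/4$. Its running time is $(n+1)^{O(\varepsilon^{-9})}$ times a polynomial in the encoding length of $v$, $r$, and $\mathcal D$.*

*Proof.* We first show that a near-optimal assortment has bounded total hazard, apart from one product. We then pass to a sample and approximate that hazard by a combination of few products. Finally, we guess this combination, solve a concave program, and round.

We may assume that $\mathrm{OPT}>0$. By Theorem 4.1 and Section 2.3, we can estimate OPT within a factor of three, with probability at least $0.99$. Rescale the revenues so that $1/4\le\mathrm{OPT}\le1$. Then $\theta\le1$, so (3) and Lemma 3.2 give
$$\sum_{i\in F}a_i(r_i-1)^+\le1.\tag{6}$$

**Truncation.** Call $(p,A)$ *admissible* if $p\in[n]_+$, $r_p\le2$, and $A\subseteq F\setminus\{p\}$. Write $R(p,A)$ for the revenue of $(A\cup\{p\})\setminus\{0\}$.

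**Claim A.3.** *Some admissible pair $(p^*,A^*)$ satisfies $R(p^*,A^*)\ge\mathrm{OPT}-\varepsilon$ and $\sum_{i\in A^*}(1+r_i)a_i\le3/\varepsilon$.*

*Proof.* List an optimal assortment in nonincreasing order of revenue, and set $a_j:=\infty$ for $j\in J$. If its $a$-values sum to at most $1/\varepsilon$, let $A^*$ be the whole assortment and let $p^*=0$.

Otherwise, let $p^*$ be the first product at which the running sum exceeds $1/\varepsilon$, and let $A^*$ consist of the earlier products. Put $q:=\pi_{\mathcal D}(0,A^*\cup\{p^*\})$. If $p^*\in J$, then $q=0$. If not, summing the lower bounds in Theorem 3.3 and using $w_i\ge a_i$ gives $1-q\ge q/\varepsilon$. In both cases $q\le\varepsilon(1-q)$.

Since $(1-q)r_{p^*}\le R(p^*,A^*)\le1$, we obtain $r_{p^*}\le2$ and $qr_{p^*}\le\varepsilon$. Restoring the discarded products can raise revenue only when the customer would otherwise buy nothing. The gain is therefore at most $qr_{p^*}\le\varepsilon$.

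In either construction, (6) gives $\sum_{i\in A^*}(1+r_i)a_i\le2/\varepsilon+1\le3/\varepsilon$. ∎

**Sampling.** Fix $p$ with $r_p\le2$, and let $Y:=\min\{T_p,T_0\}$. For a vector $x\ge0$ and a function $\Gamma\ge0$ of $t$, which may depend on $T$, define
$$\varphi_p(x,\Gamma):=\sum_{i\in F\setminus\{p\}}x_ir_iv_i\int_0^Y\mathbf 1[t>\tau_i]\,e^{-\Gamma(t)}dt+r_p\mathbf 1[T_p<T_0]\,e^{-\Gamma(Y)}.$$
For admissible $(p,A)$, Lemma 2.1 shows that $\varphi_p(\mathbf 1_A,\Lambda_A)$ is the expected revenue given $(T_J,T_0,T_p)$. Given these times, product $i\in A$ sells with probability at most $L_i$, and $L_i\le a_iT_0$ by (1). Hence (6) yields
$$0\le\varphi_p(\mathbf 1_A,\Lambda_A)\le2+T_0.$$

Draw $N$ independent samples of $T$ and let $\widehat{\mathbb E}$ denote their average. Put $\Phi_p:=\widehat{\mathbb E}\varphi_p$ and $\widehat R(p,A):=\Phi_p(\mathbf 1_A,\Lambda_A)$. For a suitable $N=\mathrm{poly}(n,1/\varepsilon)$, with probability at least $0.9$,
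$$|\widehat R(p,A)-R(p,A)|\le\varepsilon\ \text{ for all admissible }(p,A),\qquad \widehat{\mathbb E}L_i^2\le4a_i^2\ \text{ for all }i\in F.\tag{7}$$
For the first part, $2+T_0$ has subexponential norm $O(k+1)$ by Lemma 2.1. Bernstein's inequality bounds each failure probability by $2\exp(-\Omega(N\varepsilon^2/(k+1)^2))$, and there are at most $(n+1)2^n$ pairs. For the second part, $L_i^2/a_i^2$ has mean at most $2$ by Lemma 3.2. It is bounded by $T_0^2$, so its variance is $O((k+1)^4)$ and Chebyshev's inequality applies.

The sampler of Section 2.3, run with error $0.01/N$, adds at most $0.01$ to the failure probability. From now on the sample is fixed and satisfies (7).

**Sparsification.** Define
$$\|\Gamma\|:=\Big(\widehat{\mathbb E}\sup_{0\le t\le T_0}|\Gamma(t)|^2\Big)^{1/2},\qquad s_i:=(1+r_i)\|\Lambda_i\|,$$
and set
$$B:=\frac6\varepsilon,\qquad \eta:=\frac{\varepsilon}{10B},\qquad m:=\Big\lceil\frac{2B}{\eta}\Big\rceil,\qquad \delta:=\frac{\eta^2}{4mB}.$$
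Since $\|\Lambda_i\|^2=\widehat{\mathbb E}L_i^2$, Claim A.3 and (7) give $\sum_{i\in A^*}s_i\le B$. The function $e^{-z}$ is 1-Lipschitz for $z\ge0$, so Cauchy–Schwarz gives
$$|\Phi_p(x,\Gamma)-\Phi_p(x,\Gamma')|\le(2+s\cdot x)\,\|\Gamma-\Gamma'\|.\tag{8}$$

**Claim A.4.** *Let $\xi_i\ge0$ be independent random variables with means $x_i$. If $s\cdot x\le B$ and $\sum_i\mathrm{Var}(\xi_i)s_i^2\le B\delta$, then $\mathbb E_\xi\|\Lambda_\xi-\Lambda_x\|^2\le\eta^2$.*

*Proof.* Fix one sample. Choose $0=t_0\le\dots\le t_m=T_0$ with $\Lambda_x(t_u)=u\Lambda_x(T_0)/m$. Both $\Lambda_\xi$ and $\Lambda_x$ are nondecreasing and vanish at $0$. Therefore
$$\sup_{t\le T_0}|\Lambda_\xi(t)-\Lambda_x(t)|\le\max_{u\in[m]}|\Lambda_\xi(t_u)-\Lambda_x(t_u)|+\frac{\Lambda_x(T_0)}m.$$
The expected square is at most $2m\sum_i\mathrm{Var}(\xi_i)L_i^2+2\Lambda_x(T_0)^2/m^2$. Average over the samples and use $\|\Lambda_x\|\le s\cdot x$. The result is at most $2mB\delta+2B^2/m^2\le\eta^2$. ∎

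Call $i$ *large* if $s_i\ge\delta$. For $Q\subseteq F$, put
$$\Gamma_Q:=\sum_{i\in Q}\max\{1,\delta/s_i\}\,\Lambda_i.$$
Form a random set $Q$ by keeping each $i\in A^*$ independently with probability $\min\{1,s_i/\delta\}$. Its expected size is at most $B/\delta$, and the coefficients of $\Gamma_Q$ satisfy Claim A.4 with $x=\mathbf 1_{A^*}$. Two applications of Markov's inequality, with failure probabilities $1/3$ and $1/4$, yield a set $Q^*\subseteq A^*$ that contains all large products of $A^*$ and satisfies
$$|Q^*|\le3B/\delta,\qquad \|\Gamma_{Q^*}-\Lambda_{A^*}\|\le2\eta.\tag{9}$$

**The algorithm.** Enumerate all admissible pairs $(p,Q)$ with $|Q|\le3B/\delta=O(\varepsilon^{-9})$. For each pair, do the following.

1. Maximize, to additive error $\varepsilon$,
$$\Psi(x):=\Phi_p(x,\Gamma_Q)-2B\,\|\Lambda_x-\Gamma_Q\|$$
over $x\in[0,1]^{F\setminus\{p\}}$, subject to $s\cdot x\le B$ and $x_i=\mathbf 1[i\in Q]$ for all large $i$. Skip the pair if these constraints are infeasible.
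2. Generate $\lceil10/\varepsilon\rceil$ independent sets $A$, each containing every $i$ independently with probability $x_i$.

Return the generated pair $(p,A)$ with the largest $\widehat R(p,A)$.

The function $\Psi$ is concave because $\Phi_p(\cdot,\Gamma_Q)$ is affine. Its integrals are elementary, and each supremum is attained at some $\tau_i$ or at $T_0$. So the ellipsoid method performs Step 1 in polynomial time.

**Analysis.** Consider the pair $(p^*,Q^*)$. The vector $\mathbf 1_{A^*}$ is feasible, and (8) and (9) give
$$\Psi(\mathbf 1_{A^*})\ge\widehat R(p^*,A^*)-8B\eta.$$
Let $x$ be the computed solution and let $\xi=\mathbf 1_A$ be one rounding of it. The large coordinates of $x$ are integral, so $\sum_i\mathrm{Var}(\xi_i)s_i^2\le\delta\,s\cdot x\le B\delta$. Thus Claim A.4 applies, and
$$\big(\mathbb E_\xi(2+s\cdot\xi)^2\big)^{1/2}\le2+B+\sqrt{B\delta}\le2B.$$
Using (8), Cauchy–Schwarz, and the triangle inequality,
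$$\begin{aligned}\mathbb E_\xi\widehat R(p^*,A)&\ge\Phi_{p^*}(x,\Gamma_{Q^*})-2B\big(\eta+\|\Lambda_x-\Gamma_{Q^*}\|\big)\\&=\Psi(x)-2B\eta\\&\ge\widehat R(p^*,A^*)-10B\eta-\varepsilon=\widehat R(p^*,A^*)-2\varepsilon.\end{aligned}$$

By (7), $\widehat R$ takes values in $[0,2]$. A rounding therefore reaches its mean minus $\varepsilon$ with probability at least $\varepsilon/2$, and some repetition does so with probability at least $1-e^{-5}$. In that event, (7) and Claim A.3 show that the output has true revenue at least
$$\mathrm{OPT}-6\varepsilon\ge(1-24\varepsilon)\,\mathrm{OPT}.$$
The failure probabilities sum to less than $1/4$. Replacing $\varepsilon$ by $\varepsilon/24$ proves the theorem. ∎
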